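\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Rc}{\mathcal R}
\newcommand{\be}{\mathbf e}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Drift Collapse is Everywhere:\\ a Mechanical and Spectral Account of the Stop-Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drifting models train a one-step generator until a kernel drift vanishes on its own samples. A drift that vanishes everywhere identifies the data distribution, and for small bandwidth $\sigma$ the training loss approximates a Fisher divergence. We prove that, nevertheless, \emph{the exact global minimizers of this loss become dense among all probability measures as $\sigma\to0$}. This holds for the Gaussian and Laplacian kernels and for every smooth positive target on the torus of dimension $d\ge2$, and it fails for $d=1$. The minimizers are built as trusses standing in the force field of the target. For the Gaussian kernel they are traps: without the stop-gradient, training from suitable smooth densities drives the loss to zero while staying next to any prescribed distribution. The stop-gradient leaves these zeros in place but selects among them. Whenever stop-gradient training from a density converges, its limit is within $O(\sigma)$ of the data. This follows from a global, nonlinear form of the dispersion relation of \citet{turan}. If the drift is multiplied by the model's kernel density, an $O(\sigma)$ bound holds in time average with no convergence assumption.
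\end{abstract}

\section{Introduction}

Diffusion and flow models produce a sample by integrating a learned field. Drifting \citep{deng} performs the transport during training, so that sampling takes one network evaluation. A field $V_q$ attracts samples of the model $q$ to the data $p$ and repels them from each other, and the generator is regressed onto its displaced outputs through a stop-gradient. Up to a factor, the value of this regression loss is
\begin{equation}\label{eq:loss}
\Lc_\sigma(q)=\frac12\int|V_q|^2\,dq .
\end{equation}

Existing theory suggests that $\Lc_\sigma$ is a good measure of fit. For the Gaussian kernel, $V_q$ is a difference of smoothed scores \citep{weber,turan,lai}. For both standard kernels, $V_q\equiv0$ forces $q=p$ \citep{turan,leechun}. Yet \citet{turan} observed that differentiating through the drift sends its norm to about $10^{-8}$ while the samples remain poor. They named this \emph{drift collapse} and identified the additional term in the gradient, but did not construct the states that it leads to.

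The loss only sees the drift on the support of $q$, so some spurious zeros are easy to find. For the Gaussian kernel, a point mass at a mode of the smoothed target is one. Three questions remain.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Extent.} How much does zero loss say about the model?
\item \emph{Trapping.} Which spurious zeros can capture training without the stop-gradient?
\item \emph{Selection.} Every zero is also stationary with the stop-gradient. Why does it help?
\end{enumerate}

We answer them for small bandwidth. In dimension $d\ge2$,
\begin{equation}\label{eq:main}
\lim_{\sigma\to0}\{q:\Lc_\sigma(q)=0\}=\Pc(\T^d),
\qquad
\Big\{\substack{\text{limits of stop-gradient training}\\ \text{started from a density}}\Big\}\subset\{q:W_2(q,p)\le C\sigma\}.
\end{equation}
The first limit, taken in the Hausdorff sense, does not depend on $p$. A model can imitate any distribution, including one that avoids every mode of the data, and have loss exactly zero. Thus the data are singled out by the stability of the fixed points, and the stop-gradient determines which fixed points are stable.

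Our contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Density of exact minimizers} (\S\ref{sec:dense}). This is the main result. It is sharp in the dimension. It implies that the $\Gamma$-limit of the rescaled loss is zero, although its pointwise limit is a Fisher divergence.
\item \textbf{Drift collapse near every distribution} (\S\ref{sec:trap}). For the Gaussian kernel, these minimizers trap training without the stop-gradient.
\item \textbf{Selection by the stop-gradient} (\S\ref{sec:ineq}--\ref{sec:select}). We prove a coercivity inequality with no smallness or homogeneity assumption, and deduce the inclusion in \eqref{eq:main}.
\item \textbf{An unconditional separation} (\S\ref{sec:practice}). For a reweighted drift with the same zeros, the same initial density leads to an $O(\sigma)$ time-averaged error with the stop-gradient, and stays near an arbitrary distribution without it.
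\end{enumerate}

\section{Background}

\paragraph{Score matching.}
The Fisher divergence of smooth positive densities is $I(q\|p)=\int|v|^2dq$, where $v=\nabla\log(p/q)$. The integration by parts of \citet{hyvarinen} gives a second expression,
\begin{equation}\label{eq:hyv}
\int|v|^2\,dq=\int(\nabla\cdot v+v\cdot\nabla\log p)\,dq .
\end{equation}
The two sides cease to agree when $v$ is replaced by a kernel estimate. The drifting loss corresponds to the left side. We will see that stop-gradient training is governed by the right side.

\paragraph{Trusses.}
A truss is a graph with straight edges, carrying a stress $s_e$ on each edge and a mass $m_v$ at each node. Let $\tau_{ve}$ be the unit vector pointing from $v$ along $e$. The truss is in equilibrium in a force field $b$ if
\begin{equation}\label{eq:truss}
\Ac(s,m)_v:=\sum_{e\ni v}s_e\tau_{ve}-m_vb(v)=0\qquad\text{at every node }v .
\end{equation}
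Positive stress means compression. A \emph{self-stress} is a solution with $m=0$; see \citet{connelly}.

\section{Drifting Models}

We work on $\T^d=\R^d/\Z^d$ and identify its measures with periodic measures on $\R^d$. The target $p$ is a smooth, strictly positive probability density. The kernel is the probability density $k(x)\propto e^{-|x|^2/2}$ (Gaussian) or $k(x)\propto e^{-|x|}$ (Laplacian). Its covariance is $\kappa I$, with $\kappa=1$ and $\kappa=d+1$ respectively. With $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$, the drift of \citet{deng} is
\begin{equation}\label{eq:drift}
V_q=M_p-M_q,\qquad M_q(x)=\frac1{Z_q(x)}\int_{\R^d}k_\sigma(x-y)(y-x)\,dq(y),\qquad Z_q=k_\sigma*q .
\end{equation}
Taylor expansion gives, in every $C^m$ norm,
\begin{equation}\label{eq:b}
M_p=\sigma^2b_\sigma,\qquad b_\sigma=b+O(\sigma^2),\qquad b:=\kappa\nabla\log p .
\end{equation}

A generator is a measurable map $f$ from a latent space with law $\nu$ to $\R^d$, and $q$ is the law of $f$ modulo $\Z^d$. We place no restriction on $f$. Gradient descent in $L^2(\nu)$ on the regression loss, \emph{with} the stop-gradient, is
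\begin{equation}\label{eq:sg}
\partial_tf_t=V_{q_t}\circ f_t .
\end{equation}
Solving each regression exactly, with drift step $\eta>0$, gives the iteration
\begin{equation}\label{eq:iter}
f_{n+1}=f_n+\eta\,V_{q_n}\circ f_n .
\end{equation}
\emph{Without} the stop-gradient one obtains the coupled flow
\begin{equation}\label{eq:coupled}
\partial_tf_t=-\nabla_{L^2(\nu)}\Lc_\sigma(q_t).
\end{equation}
For fixed $\sigma$, $Z_q$ is bounded below uniformly in $q$. Hence $V_q(x)$ is bounded, Lipschitz in $x$ and $W_1$-Lipschitz in $q$, and \eqref{eq:sg} has a unique global solution. For the Gaussian kernel the same is true of \eqref{eq:coupled}; its velocity is written out in Appendix~\ref{app:trap}.

\section{Zero Loss is Everywhere}\label{sec:dense}

\subsection{The Core Theorem}

\begin{theorem}[Density of exact minimizers]\label{thm:dense}
Let $d\ge2$ and let $k$ be Gaussian or Laplacian. For every $\varepsilon>0$ there is $\sigma_0=\sigma_0(\varepsilon,p,d)>0$ with the following property. For every $\sigma<\sigma_0$ and every $\mu\in\Pc(\T^d)$, there is a finitely supported $q\in\Pc(\T^d)$ such that
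\[
\Lc_\sigma(q)=0\qquad\text{and}\qquad W_2(q,\mu)<\varepsilon .
\]
For the Gaussian kernel, $q$ can be chosen so that the Jacobian $DV_q$ is invertible at each atom.
\end{theorem}
\begin{proof}See Appendices~\ref{app:force}--\ref{app:finish}.\end{proof}

The restriction on the dimension is necessary.

\begin{proposition}[Failure in dimension one]\label{prop:one}
Let $d=1$ and $p'(x_0)\ne0$. Then $\delta_{x_0}$ is not a weak limit of zeros of $\Lc_\sigma$ as $\sigma\to0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

\subsection{Connection to the Fisher Divergence}

\begin{corollary}[Pointwise limit and $\Gamma$-limit]\label{cor:gamma}
For each smooth positive density $q$, $\sigma^{-4}\Lc_\sigma(q)\to\frac{\kappa^2}2I(q\|p)$ as $\sigma\to0$. If $d\ge2$, the $\Gamma$-limit of $\sigma^{-4}\Lc_\sigma$ for weak convergence is identically zero.
\end{corollary}
\begin{proof}
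Apply \eqref{eq:b} to $p$ and $q$ for the first claim. For the second, the loss is nonnegative and Theorem~\ref{thm:dense} supplies recovery sequences.
\end{proof}

The score-matching interpretation of the loss therefore holds for each fixed smooth model, but does not pass to minimizers.

\subsection{Mechanical Structure of the Fixed Points}

We describe the idea of the proof. Let $q$ consist of atoms with weights $w_x$. After multiplication by $w_xZ_q(x)$, the equation $V_q(x)=0$ becomes a force balance. Atoms repel through central forces that obey action and reaction, and the target acts as a gravitational field $b$. When the atoms are several bandwidths apart, gravity pulls on an atom in proportion to the \emph{square} of its weight.

A chain of equally spaced atoms of weight $w$ then behaves as a strut. Its stress and its gravitational load are proportional to $w^2$, while its probability mass is proportional to $w$. Replacing one strut by $K$ struts of weight $w/\sqrt K$ keeps the total stress and load, and multiplies the probability mass by $\sqrt K$.

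We first erect a lattice frame that supports itself in the field $b$. In each cell we insert a fan of many lightly stressed struts, with weights proportional to $\mu$. The fans are a small mechanical perturbation of the frame, yet they hold almost all of the probability. Brouwer's theorem turns this truss into an exact zero of the drift. On a circle, every load has to pass through the atoms next to it, so no such separation is possible.

\section{Theoretical Consequences for Training}\label{sec:dyn}

\subsection{Drift Collapse without the Stop-Gradient}\label{sec:trap}

\begin{theorem}[Traps near every distribution]\label{thm:trap}
Let $k$ be Gaussian, and let $\varepsilon,\sigma,\mu,q$ be as in Theorem~\ref{thm:dense}. There is $r>0$ such that, whenever $W_\infty(q_0,q)<r$, the solution $f_t$ of \eqref{eq:coupled} converges in $L^\infty(\nu)$ and
\[
\Lc_\sigma(q_t)\to0,\qquad \sup_{t\ge0}W_2(q_t,\mu)<\varepsilon .
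\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:trap}.\end{proof}

The admissible $q_0$ form an open set for $W_\infty$ that contains smooth densities. To see the role of the stop-gradient, consider a small displacement $\xi$ between two samples of the same atom. It obeys $\dot\xi=DV_q\,\xi$ under \eqref{eq:sg}, and $\dot\xi=-DV_q^\top DV_q\,\xi$ under \eqref{eq:coupled}. Squaring loses the sign of $DV_q$, so the repulsion that would split an atom holds it together.

\subsection{A Nonlinear Dispersion Inequality}\label{sec:ineq}

Linearizing around a flat target, \citet{turan} found that a mode $\xi$ decays at a rate which in our notation is $\lambda(\sigma\xi)$, where
\begin{equation}\label{eq:lambda}
\lambda(\xi)=-\xi\cdot\nabla\hat k(\xi)=
\begin{cases}|\xi|^2e^{-|\xi|^2/2}&\text{(Gaussian)},\\ (d+1)|\xi|^2(1+|\xi|^2)^{-(d+3)/2}&\text{(Laplacian)}.\end{cases}
\end{equation}
The positivity of $\lambda$ has a consequence far from equilibrium. In analogy with the right side of \eqref{eq:hyv}, set
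\begin{equation}\label{eq:S}
U_q=Z_qV_q,\qquad \Sc_\sigma(q)=\int\big(\nabla\cdot U_q+U_q\cdot\nabla\log p\big)\,dq .
\end{equation}
For the Laplacian kernel we require $q$ to have no atoms, so that $U_q$ is $C^1$. For the Gaussian kernel $q$ is arbitrary.

\begin{theorem}[Global coercivity]\label{thm:ineq}
Let $d\ge1$. There are $c,C,\sigma_1>0$, depending only on $p$ and $d$, such that for all $\sigma<\sigma_1$ and all such $q$,
\[
\Sc_\sigma(q)\ge c\,\sigma^2W_2^2(q,p)-C\sigma^4 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:ineq}.\end{proof}

At a zero of the loss, $\Sc_\sigma(q)=\int Z_q\,\nabla\cdot V_q\,dq$. So if a zero is not $O(\sigma)$-close to $p$, its drift expands volume on a set of positive $q$-mass.

\subsection{Stop-Gradient as a Selection Principle}\label{sec:select}

\begin{theorem}[Selection]\label{thm:select}
Let $\sigma<\sigma_1$ and let $q_0$ be absolutely continuous. Consider either
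\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item the flow \eqref{eq:sg}, with the Gaussian or the Laplacian kernel; or
\item the iteration \eqref{eq:iter}, with the Gaussian kernel and any step $\eta>0$.
\end{enumerate}
If the generator converges $\nu$-almost everywhere, its limiting law satisfies $W_2(q_\infty,p)\le C\sigma$. The constant depends only on $p$ and $d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

Neither $\sigma_1$ nor $C$ depends on $q_0$. The theorem therefore covers the densities of Theorem~\ref{thm:trap}, which oscillate below the bandwidth.

\section{From Theory to Practice}\label{sec:practice}

\subsection{Monitoring Training}

For fixed $\sigma$ the loss is weakly continuous. Mollifying the measures of Theorem~\ref{thm:dense} thus gives smooth, strictly positive densities near any $\mu$ with arbitrarily small loss. The loss alone cannot certify the fit of a model. By Theorem~\ref{thm:ineq}, $\Sc_\sigma$ can. Its second term is at most $\|\nabla\log p\|_\infty\int|U_q|\,dq$, so the only new quantity to monitor is the mean divergence of $U_q$ on the generated samples.

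\subsection{A Drift with an Unconditional Guarantee}

The field $U_q$ has the same zeros as $V_q$ and is computed from the same kernel sums. Training with it removes the convergence hypothesis of Theorem~\ref{thm:select}.

\begin{theorem}[Separation]\label{thm:sep}
Replace $V_q$ by $U_q$ in \eqref{eq:loss}, \eqref{eq:sg} and \eqref{eq:coupled}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For either kernel, $\sigma<\sigma_1$ and every $q_0$ of finite entropy, the stop-gradient flow satisfies
\[
\frac1T\int_0^TW_2^2(q_t,p)\,dt\le C\Big(\sigma^2+\frac{\KL(q_0\|p)}{\sigma^2T}\Big),\qquad C=C(p,d).
\]
\item Let $k$ be Gaussian, $d\ge2$ and $\sigma<\sigma_0(\varepsilon,p,d)$. For every $\mu$ there is a smooth density $q_0$ from which the coupled flow drives the loss to zero while $\sup_tW_2(q_t,\mu)<\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sep}.\end{proof}

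\section{Related Work}

\paragraph{Identifiability and score matching.}
The Gaussian score identity appears in \citet{weber}, \citet{turan} and \citet{lai}. \citet{leechun} prove identifiability for Gaussian and Mat\'ern kernels when the field vanishes on all of $\R^d$, and show that mass escaping to infinity can make it small on bounded sets. \citet{lai} point out that weighting by $q$ makes the loss vulnerable to mode dropping. \citet{andersson} show that at large bandwidth the drift degenerates to a comparison of means. Theorem~\ref{thm:dense} concerns exact zeros, on a compact space, at small bandwidth. We know of no earlier density theorem for them.

\paragraph{The stop-gradient.}
\citet{turan} interpret it as a frozen-field discretization, and \citet{gretton} describe informally how minimizing the drift norm could fail. The drift \eqref{eq:drift} is not an exact Wasserstein gradient \citep{gretton,franz,stephanovitch}, so energy descent is not available for it. \citet{shen} characterize stationary points of stop-gradient regression as fixed points of the target operator. Here the fixed points are asymptotically dense, and the issue is their stability. The proof of Theorem~\ref{thm:select}(ii) adapts the saddle-avoidance argument of \citet{lsjr}.

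\paragraph{Convergence and entropy methods.}
\citet{stephanovitch} prove lower bounds on rates at fixed bandwidth, and local exponential convergence for a continuum of bandwidths. \citet{bala} uses an entropy identity and a Stein divergence similar to \eqref{eq:S} to bound the residual drift, under regularity assumptions along the trajectory. Theorem~\ref{thm:ineq} needs no such assumptions. Entropy dissipation for unnormalized kernel repulsion goes back to \citet{lions}, and density-reweighted drifts appear in \citet{cao}.

\paragraph{Sparse equilibria.}
Our construction resembles the sparse locally jammed packings of B\"or\"oczky and \citet{kahle}, which consist of thin bridges and junctions. Thin structures of high contrast also underlie closure theorems in elasticity \citep{camar}. The feature specific to drifting is that the load is quadratic in the weights, which decouples force from probability.

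\section{Conclusion}

At small bandwidth and in dimension at least two, zero drifting loss places essentially no constraint on the large-scale shape of the model. For the Gaussian kernel, descent on the loss can end near any distribution. With the stop-gradient the same states remain stationary, but a generator started from a density can only converge to those near the data. The stop-gradient thus supplies the divergence term of score matching, which the loss does not control.

\section{Limitations and Future Work}

\paragraph{Scope.}
We treat the population drift at a single bandwidth, smooth positive targets on the torus, and unrestricted generators. Sums over bandwidths and the two-sided softmax used in implementations are not covered. We have not estimated $\sigma_0$, and the construction makes it very small.

\paragraph{Size of the traps.}
Theorem~\ref{thm:trap} does not say how likely a standard initialization is to be trapped. We prove it only for the Gaussian kernel, because the cusp of the Laplacian kernel makes the loss nonsmooth at atomic states.

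\paragraph{Convergence of the normalized drift.}
For $V_q$ we identify the possible limits up to $O(\sigma)$, but do not prove that a limit exists. The unconditional guarantee is for $U_q$ and holds in time average.

\appendix
\section*{Appendix Contents}
Appendix~\ref{app:A} constructs the minimizers and treats dimension one. Appendix~\ref{app:B} proves the results on training. Appendix~\ref{app:sep} treats the drift $U_q$.

\section{Detailed Proofs for Section~\ref{sec:dense}}\label{app:A}

The space $\Pc(\T^d)$ is compact and has finite $\varepsilon$-nets of smooth positive densities. Moreover $W_2^2\le\sqrt d\,W_1$. To prove Theorem~\ref{thm:dense}, it therefore suffices to fix one smooth positive density $\mu$ and $\delta\in(0,\frac12]$, and to find the required $q$ with $W_1(q,\mu)\le C_d\delta$ for all small $\sigma$. Here $C_d$ denotes constants depending only on $d$.

\subsection{The Force Balance}\label{app:force}

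Rescale $k$ so that $k(0)=1$, which does not affect the drift. Let $q\propto\sum_xw_x\delta_x$ be periodic, with $w_x>0$. For atoms $x,y\in\R^d$ put $r_{xy}=(y-x)/\sigma$ and
\[
F_{xy}=w_xw_yk(r_{xy})r_{xy},\qquad \zeta_x=\sum_yw_yk(r_{xy}),\qquad \Res_x=\sum_yF_{xy}-\sigma w_x\zeta_xb_\sigma(x).
\]
Then $V_q(x)=-\sigma\Res_x/(w_x\zeta_x)$, so we must make all residuals vanish.

Let $E\subset\R^d$ be the span of the values of $b$. The density $p$ is constant in directions orthogonal to $E$, and $k$ is radial, so $b_\sigma$ takes values in $E$. Since $F_{xy}=-F_{yx}$, summing over one period gives
\begin{equation}\label{eq:total}
\sum_x\Res_x\in E .
\end{equation}

\subsection{A Truss with Prescribed Probability Mass}

Let $N,K$ be positive integers, $h=1/N$ and $\mathbf 1=\be_1+\dots+\be_d$. To each $z\in h\Z^d$ we attach the following cell.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Frame:} the node $y_0=z$, the axis edges $[z,z+h\be_j]$, and the diagonals $[z+h\be_j,z+h\be_l]$ for $j<l$.
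\item \emph{Fan:} for $1\le i\le K$, the node $y_i=z+h\frac{i}{2dK}\mathbf 1$, the spine edge $[y_{i-1},y_i]$, and the $d$ spokes $[y_i,z+h\be_j]$.
\end{itemize}
The frame edges of a cell are the edges of the simplex with vertices $z,z+h\be_1,\dots,z+h\be_d$. Apart from its attachment points, the fan lies in the interior of this simplex. As $d\ge2$, two distinct edges meet at most in a common endpoint. The graph is the dilation by $h$ of a periodic pattern that depends only on $d$ and $K$. We write $|e|$ for the length of $e$.

Stresses, masses and loads are $\Z^d$-periodic. A load $g$ assigns a vector $g_v$ to each node, and $\|g\|$ is the maximum over cells of $\sum_{i=0}^K|g_{y_i}|$. Every load of the form $\Ac(s,m)$ has its sum in $E$. The converse holds quantitatively, for stresses and masses of either sign.

\begin{lemma}[Resolving loads]\label{lem:inverse}
There is $C_0=C_0(p,d)$ such that the following holds for large $N$ and all $K$. There is a linear map $\Rc:g\mapsto(s,m)$, defined on loads with $\sum_vg_v\in E$, such that $\Ac\Rc g=g$ and
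\[
|s_e|\le C_0N\|g\|\ \text{on the frame},\qquad |s_e|\le C_0\|g\|\ \text{on the fans},\qquad |m_v|\le C_0\|g\| .
\]
Moreover $m_v=0$ at fan nodes.
\end{lemma}

\begin{proof}
At a fan node the spokes have directions $\be_j-t\mathbf 1$ with $t\le1/(2d)$. The matrix $I-t\mathbf 1\mathbf 1^\top$ has spectrum in $[\frac12,1]$, so spoke stresses of size at most $C_d|g_v|$ produce the load $g_v$ there. The remaining load lives on frame nodes, is bounded by $C_d\|g\|$, and has a mean $\bar g\in E$.

The matrix $Q=N^{-d}\sum_zb(z)\otimes b(z)$ converges to $\int b\otimes b$, so it is uniformly invertible on $E$. The masses $m_z=-b(z)\cdot Q^{-1}\bar g$ produce a load with mean $\bar g$. It remains to produce loads $\chi\be_j$, where $\chi$ is a scalar function of mean zero on the frame nodes.

For $w=\be_j$ or $w=\be_j-\be_l$, the frame edges parallel to $w$ form closed lines of $N$ nodes. Suppose $\chi'$ has sum zero on each such line. Its partial sums then give stresses of size at most $\sqrt2N\|\chi'\|_\infty$ that produce $\chi'w$.

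Let $A_l$ denote averaging in the $l$th coordinate. Averaging first in coordinate $j$ and then successively in the others gives
\[
\chi=(1-A_j)\chi+\sum_{l\ne j}\chi_l,\qquad A_j\chi_l=\chi_l,\quad A_l\chi_l=0,\quad\|\chi_l\|_\infty\le2\|\chi\|_\infty .
\]
The first term has sum zero along $\be_j$. Each $\chi_l$ has sum zero along $\be_l$ and along $\be_j-\be_l$. The identity $\chi_l\be_j=\chi_l(\be_j-\be_l)+\chi_l\be_l$ finishes the proof.
\end{proof}

\begin{lemma}[The truss]\label{lem:truss}
For every $\Lambda>0$ there are $K$ and $c,C>0$ such that, for all large $N$, there is $(s^0,m^0)$ with
\[
\Ac(s^0,m^0)=0,\qquad c\le s_e^0\le C,\qquad \Lambda\sum_{e\ni v}|e|s_e^0\le m_v^0\le Ch .
\]
Moreover, the probability measure on the graph with length density proportional to $\sqrt{s_e^0}$ is within $W_1$-distance $\delta$ of $\mu$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the frame.} Let $S=(p/\min p)^\beta\ge1$. Give each axis edge the value of $S$ at its midpoint, each diagonal the stress $1$, and each frame node the mass $m_z=h\beta S(z)/\kappa$. The diagonal forces cancel in pairs, and $\nabla S=\beta Sb/\kappa$. Hence $\Ac(s,m)=O(h^3)$. For large $N$ we have $\sum_{e\ni z}|e|s_e\le C_dhS(z)$. We can thus fix $\beta=\beta(\Lambda,d)$ so that
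\begin{equation}\label{eq:heavy}
m_z\ge4\Lambda\Big(h+\sum_{e\ni z}|e|s_e\Big).
\end{equation}

\textbf{Step 2: a self-stress $\bar s$ in one cell.} Give every spoke the stress $1/K$. At $y_i$ the spokes produce a positive multiple of $\mathbf 1$, of norm at most $d/K$. Give $[y_{i-1},y_i]$ the sum of these norms over $y_i,\dots,y_K$. This balances all fan nodes with positive stresses.

What remains is a load on the vertices of the simplex, bounded by $d$, with zero sum and zero torque. Such loads form a space of dimension $d(d+1)/2$. The simplex has this many edges, and their loads are independent because the edges at each vertex are. So stresses of size at most $C_d$ on these edges complete $\bar s$ to a self-stress. Spokes have length between $h/2$ and $h$, and the spine has length at most $h$. Therefore
\[
\sum_{e\text{ in the fan}}|e|\bar s_e\le C_dh,\qquad \sum_{e\text{ in the fan}}|e|\sqrt{\bar s_e}=h\Sigma_K,\qquad\Sigma_K\ge\sqrt K,
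\]
where $\Sigma_K$ does not depend on $h$.

\textbf{Step 3: assembly.} Add $\gamma\mu(z)^2\bar s$ in the cell of $z$, with $\gamma>0$ to be chosen. Give each fan node the mass $2\Lambda\sum_{e\ni v}|e|s_e$. The residual $g=\Ac(s,m)$ satisfies $\|g\|\le C'\gamma h+O(h^3)$, with $C'$ independent of $K$. Set $(s^0,m^0)=(s,m)-\Rc g$, so that $\Ac(s^0,m^0)=0$.

By Lemma~\ref{lem:inverse} we can fix $\gamma$ small, \emph{independently of $K$}, so that two things hold for large $N$. First, the frame stresses and masses lie between $\frac12$ and $\frac32$ times their values in Step 1. Second, fan edges contribute at most $h$ to $\sum_{e\ni z}|e|s_e^0$. For fixed $K$, the correction $\Rc g$ multiplies the fan stresses by $1+O(h)$ and leaves the fan masses unchanged. With \eqref{eq:heavy}, this gives the stated bounds.

In each cell the frame contributes at most $C''h$ to $\sum_e|e|\sqrt{s_e^0}$, with $C''$ independent of $K$. The fan contributes $h\sqrt\gamma\,\Sigma_K\mu(z)(1+O(h))$. Taking $K$ large makes the share of the frame as small as we wish. The normalized fan part converges weakly to $\mu$ as $N\to\infty$.
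\end{proof}

\subsection{Replacing Edges by Chains of Atoms}

Write $\Phi(|r|)=|r|k(r)$. For both kernels, $(\log\Phi)'\le-\frac12$ on $[2,\infty)$. Fix $a\ge6$ so large that, with $P=\Phi(a)$,
\begin{equation}\label{eq:a}
aP\le\frac1{16},\qquad 2\sum_{t\ge2}t\,e^{-(t-1)(a-2)/2}\le\frac\delta8 .
\end{equation}
Apply Lemma~\ref{lem:truss} with $\Lambda=6/(aP)$, and put $\theta=\sqrt h$. We now take $N$ large and then $\sigma$ small. \emph{From here to the end of Appendix~\ref{app:finish}, constants $c$ and those in $O(\cdot)$ are independent of $N$ and $\sigma$, while $o(1)$ refers to $\sigma\to0$ at fixed $N$.} Note that $|e|\ge ch$ and $m_v^0\ge ch$.

\paragraph{Unknowns.}
Orient each edge $e=[u,v]$, and let $\tau=\tau_{ue}$ and $n=\lfloor|e|/(a\sigma)\rfloor$. Use orthonormal coordinates $y=(y^\parallel,y^\perp)$ with $y^\parallel=y\cdot\tau$. Each node has one unknown $\omega_v$. Each edge has a scalar unknown $T_e$ and vector unknowns $\phi,c_0,\dots,c_n$. They range over the box $\mathcal B$ given by
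\begin{gather*}
\tfrac14m_v^0\le\omega_v\le2m_v^0,\qquad |T_e/s_e^0-1|\le\delta,\\
|\phi^\parallel-1|\le\tfrac\delta2,\quad|\phi^\perp|_\infty\le\tfrac\theta2,\qquad |c_i^\parallel|\le\tfrac\delta4,\quad|c_i^\perp|_\infty\le\tfrac\theta4 .
\end{gather*}

\paragraph{The configuration.}
Place an atom of weight $w_v=\sqrt{\omega_v/\sigma}$ at each node. On the edge $e$, put $w_0=w_u$, $w_{n+1}=w_v$ and $w_1=\dots=w_n=w_e:=\sqrt{T_e/P}$. Define bonds $r_i$, with $|r_i|\ge2$, and points $x_i$ by
\begin{equation}\label{eq:bond}
w_iw_{i+1}k(r_i)r_i=T_e(\phi+c_i),\qquad x_0=u,\qquad x_{i+1}=x_i+\sigma r_i\qquad(0\le i\le n).
\end{equation}
The \emph{chain atoms} are $x_1,\dots,x_n$, with weight $w_e$. The configuration consists of the nodes and all chain atoms. The point $x_{n+1}$ is auxiliary and need not yet equal $v$.

Since $\frac12\le|\phi+c_i|\le2$ and $2P<\Phi(2)$, the bonds are well defined and continuous on $\mathcal B$. They have the following properties.
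\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Interior bonds satisfy $\Phi(|r_i|)=P|\phi+c_i|$, so their lengths differ from $a$ by at most $2\log2$.
\item The end bonds $r_0,r_n$ have lengths that tend to infinity as $\sigma\to0$, at most logarithmically in $1/\sigma$.
\item All bonds lie in the convex cone $\mathcal C=\{|y^\perp|_\infty\le2\theta y^\parallel\}$. For large $N$, each bond therefore projects by at least $a-2$ on every direction of $\mathcal C$.
\end{itemize}

\paragraph{Internal forces.}
Call a pair of distinct indices in $\{0,\dots,n+1\}$ \emph{internal}, unless it is $\{0,n+1\}$. Let $F_{jl}$ be the force between $x_j$ and $x_l$, and let $I_j=\sum_lF_{jl}$, summed over internal pairs. An internal pair with $|l-j|=t$ spans a bond with the same product of weights: the end bond if the pair contains an end, and any of its bonds otherwise. Its length exceeds that of this bond by at least $(t-1)(a-2)$. Hence
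\begin{equation}\label{eq:far}
|F_{jl}|\le2T_e\,e^{-(t-1)(a-2)/2}.
\end{equation}
By antisymmetry, $\sum_{j\le i}I_j$ is the sum of $F_{jl}$ over internal pairs with $j\le i<l$. At most $t$ of these pairs have $l-j=t$, and their forces lie in $\mathcal C$. Thus
\begin{equation}\label{eq:cut}
\sum_{j=0}^iI_j=T_e(\phi+c_i)+H_i,\qquad |H_i^\parallel|\le\tfrac\delta8T_e,\qquad|H_i^\perp|_\infty\le\tfrac\theta8T_e,
\end{equation}
where $H_i$ collects the pairs with $t\ge2$ and is bounded using \eqref{eq:a}.

\subsection{The Fixed-Point Problem}

We define a continuous map $\mathcal B\to\mathcal B$. It contains two truncations, which will be inactive at a fixed point.

\paragraph{Step 1: balance along a chain.}
For $1\le j\le n$ let $\alpha_j=\sigma w_e\min(\zeta_{x_j},2w_e)$. Then
\begin{equation}\label{eq:alpha}
\sum_j\alpha_j\le\frac{2T_e|e|}{aP}\le\frac\Lambda2|e|s_e^0=O(h).
\end{equation}
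Put $\varrho_j=I_j-\Res_{x_j}-\alpha_jb(u)$. Let $\tilde\varrho$ be the radial retraction of $\varrho$ onto the ball $\sum_j|\varrho_j|\le h^{3/2}$. Update
\[
c_i\ \leftarrow\ T_e^{-1}\Big(\sum_{j=1}^i\big(\alpha_jb(u)+\tilde\varrho_j\big)-H_i\Big).
\]
The sum is $O(h)$, which is negligible compared with $\theta$ and $\delta$. By \eqref{eq:cut} the new value lies in the box. At a fixed point, \eqref{eq:cut} gives
\begin{equation}\label{eq:Ij}
I_0=T_e\phi,\qquad I_j=\alpha_jb(u)+\tilde\varrho_j\quad(1\le j\le n).
\end{equation}

\paragraph{Step 2: closing a chain.}
Let $\Delta=x_{n+1}-v$. Replace $\phi$ by the projection of $\phi+(\Delta^\parallel,-\Delta^\perp)$ onto its box. We check that this increment points strictly inward on every face.

The end bonds contribute $o(1)$ to $\Delta$, and $\sigma(n-1)\to|e|/a$. If $\phi^\parallel=1+\delta/2$, every interior bond has length at most $\Phi^{-1}(P(1+\delta/4))<a$, so $\Delta^\parallel<0$. If $\phi^\parallel=1-\delta/2$ and $N$ is large, every interior bond has
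\[
r_i^\parallel\ge(1-O(\theta^2))\,\Phi^{-1}(P(1-\delta/8))>a,
\]
so $\Delta^\parallel>0$. If a coordinate of $\phi^\perp$ equals $\pm\theta/2$, that coordinate of every bond, and hence of $\Delta^\perp$, has the sign $\pm$.

At a fixed point, $\phi$ is therefore in the interior of its box, and $x_{n+1}=v$.

\paragraph{Step 3: balance at the nodes.}
Let $t_j=(x_j-x_0)^\parallel/(x_{n+1}-x_0)^\parallel\in[0,1]$. Share the load of the chain between its ends by setting $\alpha_{ue}=\sum_j(1-t_j)\alpha_j$ and $\alpha_{ve}=\sum_jt_j\alpha_j$. Define effective stresses, effective masses and an error load by
\[
s_e=T_e\phi^\parallel+\alpha_{ue}\,\tau\cdot b(u),\qquad m_v=\omega_v+\sum_{e\ni v}\alpha_{ve},\qquad g_v=\Res_v-\Ac(s,m)_v .
\]
To form $\tilde g$, retract $g$ radially onto the ball $\|g\|\le h^{5/4}$, and then subtract from every node the $E^\perp$-component of the mean. Put $(s',m')=(s^0,m^0)-\Rc\tilde g$ and update
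\[
T_e\ \leftarrow\ \frac{s_e'-\alpha_{ue}\,\tau\cdot b(u)}{\phi^\parallel},\qquad \omega_v\ \leftarrow\ m_v'-\sum_{e\ni v}\alpha_{ve}.
\]
By Lemma~\ref{lem:inverse}, $s'=s^0+O(h^{1/4})$ and $m'=m^0+O(h^{5/4})$. Also $1/\phi^\parallel\in[1-\frac\delta2,1+\frac{2\delta}3]$, and \eqref{eq:alpha} gives $0\le\sum_{e\ni v}\alpha_{ve}\le m_v^0/2$. So the new values lie in the box for large $N$. At a fixed point $(s,m)=(s',m')$, and hence
\begin{equation}\label{eq:node}
\Ac(s,m)=-\tilde g .
\end{equation}

The three updates, applied simultaneously, define a continuous self-map of the finite-dimensional box $\mathcal B$. Brouwer's theorem provides a fixed point, which we now fix.

\subsection{The Truncations are Inactive}

\paragraph{Step 1: external interactions.}
Every chain now ends at its node, so it lies in $(u+\mathcal C)\cap(v-\mathcal C)$. Its $j$th atom from either end is at distance at least $\sigma(R_\sigma+j)$ from that end, where $R_\sigma\to\infty$. Call a pair of distinct atoms in $\R^d$ \emph{external} if it is not internal to any edge.

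For large $N$, $\theta$ is small compared with the angles and separations of the fixed pattern. Chain atoms $x,y$ on distinct edges with a common node $v$ therefore satisfy $|x-y|\ge c(|x-v|+|y-v|)$. All other external pairs are at least $ch$ apart. Chain weights are bounded, while node weights and the number of atoms per period are polynomial in $1/\sigma$. Since $k$ decays exponentially, summing over $x$ in one period gives
\begin{equation}\label{eq:ext}
\sum_{(x,y)\text{ external}}w_xw_y(1+|r_{xy}|^2)k(r_{xy})=o(1).
\end{equation}

\paragraph{Step 2: chain atoms.}
By \eqref{eq:far}, $\sum_l|F_{jl}|\le5T_e$. Distinct atoms of a chain are more than $\sigma$ apart, so with \eqref{eq:ext} we get $\zeta_{x_j}/w_e\le1+5P+o(1)<2$. Thus $\alpha_j=\sigma w_e\zeta_{x_j}$, and $\varrho_j$ equals $\alpha_j(b_\sigma(x_j)-b(u))$ minus the external force on $x_j$. Hence
\[
\sum_j|\varrho_j|=O(h^2)+o(1)<h^{3/2}.
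\]
So $\tilde\varrho=\varrho$. Comparing \eqref{eq:Ij} with the definition of $\varrho_j$ gives $\Res_{x_j}=0$.

\paragraph{Step 3: nodes.}
Internal forces are antisymmetric and central. Therefore
\[
\sum_{j=0}^{n+1}I_j=0,\qquad\sum_{j=0}^{n+1}(x_j-v)\wedge I_j=0 .
\]
We have $x_j-v=-(1-t_j)|e|\tau+O(h\theta)$, with no error for $j=0$ and $j=n+1$. Also $\sum_{j=1}^n|I_j|=O(h)$. The torque identity becomes
\[
\tau\wedge\Big(I_0+\sum_{j=1}^n(1-t_j)I_j\Big)=O(h^{3/2}).
\]
By \eqref{eq:Ij}, the vector $I_0+\alpha_{ue}b(u)$ thus has transverse part $O(h^{3/2})$, and its longitudinal part is $s_e$. The force identity and $b(u)=b(v)+O(h)$ now give
\[
I_0=s_e\tau_{ue}-\alpha_{ue}b(u)+O(h^{3/2}),\qquad I_{n+1}=s_e\tau_{ve}-\alpha_{ve}b(v)+O(h^{3/2}).
\]
Since $w_v\to\infty$, \eqref{eq:far} and \eqref{eq:ext} give $\sigma w_v\zeta_v=\omega_v+o(1)$. Summing over the edges at $v$, we obtain
\[
\Res_v=\Ac(s,m)_v+O(h^{3/2})+o(1).
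\]
Hence $\|g\|<h^{5/4}$. By \eqref{eq:total} and Step 2, $\sum_v\Res_v\in E$, so $\sum_vg_v\in E$. Consequently $\tilde g=g$, and \eqref{eq:node} gives $\Res_v=\Ac(s,m)_v+g_v=0$.

\subsection{Proof of Theorem~\ref{thm:dense}}\label{app:finish}

All residuals vanish, so the normalized configuration $q$ satisfies $\Lc_\sigma(q)=0$. The chain on $e$ has total weight
\[
nw_e=\frac{|e|\sqrt{T_e}}{\sigma a\sqrt P}\,(1+o(1)).
\]
Node weights are of order $\sigma^{-1/2}$, which is negligible in comparison. Each chain lies within $C_dh$ of every point of its edge, and $|T_e/s_e^0-1|\le\delta$. For $h\le\delta$, Lemma~\ref{lem:truss} therefore yields $W_1(q,\mu)\le C_d\delta$.

Now let $k$ be Gaussian. Then $I+DM_q(x)$ is the covariance of $r_{xy}$ under the probabilities $w_yk(r_{xy})/\zeta_x$. At an atom the mean of $r_{xy}$ is $\sigma b_\sigma(x)=o(1)$, and $DM_p=o(1)$. Thus
\[
DV_q(x)=I-\frac1{w_x\zeta_x}\sum_yF_{xy}\otimes r_{xy}+o(1).
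\]
External pairs contribute $o(1)$ by \eqref{eq:ext}. At a node the whole second term is $o(1)$, because $w_v^2$ is of order $1/\sigma$ and the end bonds grow at most logarithmically.

At a chain atom $x_j$, the other atoms of the chain contribute at most $8aP\le\frac12$ in norm, by \eqref{eq:far}. Consider the end $u$; the end $v$ is symmetric. For $j\ge2$ its scaled distance to $x_j$ is at least $|r_0|+1$, so Gaussian decay makes its contribution $O(|r_0|e^{-|r_0|})=o(1)$. For $j=1$ it contributes a positive semidefinite matrix of rank one and norm at least $P|r_0|/4\to\infty$. In all cases, $DV_q(x)$ is within $\frac12+o(1)$ of a matrix whose singular values are all at least $1$. It is therefore invertible. \qed

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

Suppose that zeros $q=q^\sigma$ converge to $\delta_{x_0}$ along a sequence $\sigma\to0$. After a reflection, $p'>0$ on $[x_0-r,x_0+2r]$ for some $r\in(0,\frac14)$. Define
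\[
G(x)=\iint_{y\le x<y'}(y'-y)\,k_\sigma(y'-y)\,dq(y)\,dq(y')\ge0 .
\]
By antisymmetry, $G(x')-G(x)=\int_{(x,x']}Z_qM_q\,dq$. On the support of $q$ in our interval, $M_q=M_p\ge c\sigma^2$.

Let $J=(x_0-r,x_0+r]$. Dividing $J$ into $O(1/\sigma)$ intervals of length at most $\sigma$ and applying Cauchy--Schwarz gives $\int_JZ_q\,dq\ge c\,q(J)^2$. As $q(J)\to1$, we obtain $G\ge c\sigma^2$ on $J'=[x_0+r,x_0+2r]$.

On the other hand, $tk_\sigma(t)\le Ce^{-t/(2\sigma)}$ for $t\ge0$, so
\[
\sqrt{G(x)}\le C\int_\R e^{-|x-y|/(2\sigma)}\,dq(y).
\]
The $q$-mass of a small neighborhood of $J'$ tends to zero. Hence $\int_{J'}\sqrt G\,dx=o(\sigma)$, a contradiction. \qed

\section{Detailed Proofs for Section~\ref{sec:dyn}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:trap} (Traps)}\label{app:trap}

We use the inequality of \citet{loj}: if $L$ is real analytic near $x^*\in\R^n$ and $L(x^*)=0$, then $|\nabla L|\ge c|L|^\vartheta$ near $x^*$, for some $c>0$ and $\vartheta\in[\frac12,1)$. Its use for proving stability is classical \citep{absil}. Constants here may depend on $\sigma$ and on $q=\sum_iw_i\delta_{x_i}$.

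Differentiating \eqref{eq:loss} shows that \eqref{eq:coupled} reads $\partial_tf_t=u_{q_t}\circ f_t$, where for $\pi\in\Pc(\T^d)$
\[
u_\pi=-\nabla\Big(\tfrac12|V_\pi|^2+\Psi_\pi\Big),\qquad
\Psi_\pi(x)=\int_{\R^d}\frac{k_\sigma(y-x)\,\big(M_\pi(y)+y-x\big)\cdot V_\pi(y)}{Z_\pi(y)}\,d\pi(y).
\]
The fields $u_\pi$ and $Du_\pi$ are Lipschitz in $x$ and $W_1$-Lipschitz in $\pi$. Since $V_q$ vanishes on the atoms, $\Psi_q=0$ and $Du_q(x_i)=-DV_q(x_i)^\top DV_q(x_i)$ is negative definite. So there are $r_0,c>0$ such that the balls $B(x_i,r_0)$ are disjoint and $Du_\pi\le-cI$ on them whenever $W_\infty(\pi,q)\le r_0$.

Let $W_\infty(q_0,q)<r<r_0$. The set $\Omega_i$ of latents that $f_0$ maps into $B(x_i,r)$ modulo $\Z^d$ has measure $w_i$. Adding integer vectors to $f_0$ does not affect the flow, so we may assume that $f_0(\Omega_i)\subset B(x_i,r)$. We work on the maximal time interval on which $|f_t-x_i|\le r_0$ on every $\Omega_i$. On this interval,
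\[
\operatorname{diam}f_t(\Omega_i)\le2re^{-ct}.
\]

Let $\bar x_i(t)$ be the mean of $f_t$ on $\Omega_i$, and let $L(\bar x)=\Lc_\sigma(\sum_iw_i\delta_{\bar x_i})$. This function is real analytic and nonnegative, and it vanishes at $(x_i)$. Decrease $r_0$ so that the {\L}ojasiewicz inequality applies. With gradients taken for the inner product weighted by the $w_i$, the Lipschitz bounds give
\[
|\dot{\bar x}+\nabla L(\bar x)|\le\epsilon(t):=Cre^{-ct}.
\]
Put $H=L(\bar x)+\epsilon^2/(2c)$. For small $r$,
\[
\dot H\le-\tfrac12\big(|\nabla L|^2+\epsilon^2\big),\qquad H^\vartheta\le C\big(|\nabla L|+\epsilon\big).
\]
Hence $|\dot{\bar x}|\le|\nabla L|+\epsilon\le-C\frac d{dt}H^{1-\vartheta}$. Since $H(0)=O(r^2)$, the path $\bar x$ has length $O(r^{2-2\vartheta})$. It follows that
\[
|f_t-x_i|\le3r+Cr^{2-2\vartheta}\qquad\text{on }\Omega_i .
\]
Choose $r$ so that this bound is less than both $r_0$ and $\varepsilon-W_2(q,\mu)$. Then the time interval is $[0,\infty)$ and $\sup_tW_2(q_t,\mu)<\varepsilon$. The path $\bar x$ has finite length, so $f_t$ converges. Finally, $|\nabla L(\bar x)|^2$ is integrable in time, so the limit is a critical point of $L$. By the {\L}ojasiewicz inequality it is a zero of $L$. \qed

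\subsection{Proof of Theorem~\ref{thm:ineq} (Global Coercivity)}\label{app:ineq}

Here $k$ has integral one, and constants depend only on $p$ and $d$. For an even kernel $\psi$, put $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$ and
\[
B_\psi(\pi,\pi')=\int_{\T^d}\psi_\sigma*\pi'\,d\pi=\sum_{\xi\in2\pi\Z^d}\hat\psi(\sigma\xi)\,\hat\pi'(\xi)\,\overline{\hat\pi(\xi)} .
\]
We use the Fourier form only for continuous, exponentially decaying kernels with $\hat\psi=O(|\xi|^{-d-1})$. For these it holds for all finite signed measures. The kernel $\ell=\nabla\cdot(xk)$ has Fourier transform $\lambda$ from \eqref{eq:lambda}, so
\[
D(\pi):=B_\ell(\pi,\pi)\ge0 .
\]
Let $\varphi$ be the Gaussian density with covariance $\frac{d+3}2I$. Put $\Gamma=\varphi*\varphi$ and $\rho=\varphi_\sigma*q$. Since $1+t\le e^t$, both kernels satisfy $\lambda\ge\kappa|\xi|^2\hat\Gamma$. Hence
\begin{equation}\label{eq:Dlow}
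D(q)\ge\kappa\sigma^2\|\nabla\rho\|_2^2 .
\end{equation}

\paragraph{Step 1: three estimates.}
We have $e^{-|x|/2}\le C(e^{-|\cdot|/2}*\Gamma)(x)$. Positivity of $q$ and Young's inequality therefore give
\begin{equation}\label{eq:f1}
B_{|\psi|}(q,q)\le C\|\rho\|_2^2\qquad\text{whenever }|\psi|\le Ce^{-|x|/2}.
\end{equation}

Let $\chi$ be a smooth function on $\T^d$. Put $A=1+\|\chi\|_\infty$ and $\tilde\chi=\sqrt{A^2-\chi^2}$. Then
\[
\chi(x)\chi(y)+\tilde\chi(x)\tilde\chi(y)=A^2+O(|x-y|^2).
\]
By \eqref{eq:f1}, $D(\chi q)+D(\tilde\chi q)=A^2D(q)+O(\sigma^2\|\rho\|_2^2)$. This is the IMS localization argument \citep{cycon}. As $D\ge0$,
\begin{equation}\label{eq:f2}
D(\chi q)\le C_\chi\big(D(q)+\sigma^2\|\rho\|_2^2\big).
\end{equation}

Finally, completing the square gives $\int\chi\rho^2=\iint\Gamma_\sigma(x-y)\,\bar\chi(\frac{x+y}2)\,dq\,dq$, where $\bar\chi$ is a Gaussian mollification of $\chi$ at scale $O(\sigma)$. Since $\bar\chi(\frac{x+y}2)=\frac12(\chi(x)+\chi(y))+O(\sigma^2+|x-y|^2)$,
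\begin{equation}\label{eq:f3}
B_\Gamma(\chi q,q)=\int\chi\rho^2+O(\sigma^2\|\rho\|_2^2).
\end{equation}

\paragraph{Step 2: expansion of $\Sc_\sigma$.}
We have $U_q(x)=\sigma^2b_\sigma(x)Z_q(x)+\int(x-y)k_\sigma(x-y)\,dq(y)$. Insert this in \eqref{eq:S} and symmetrize the terms with odd kernels:
\begin{align*}
\Sc_\sigma(q)={}&D(q)+\sigma^2B_k\big((\nabla\cdot b_\sigma+\kappa^{-1}b\cdot b_\sigma)q,\,q\big)\\
&+\frac12\iint\Big[\sigma^2\big(b_\sigma(x)-b_\sigma(y)\big)\cdot\nabla k_\sigma(x-y)+\kappa^{-1}\big(b(x)-b(y)\big)\cdot(x-y)\,k_\sigma(x-y)\Big]dq\,dq .
\end{align*}
Now use \eqref{eq:b}, the identity $\nabla\cdot b+|b|^2/\kappa=\kappa\Delta p/p$, and the trapezoidal rule
\[
b(x)-b(y)=\tfrac12\big(Db(x)+Db(y)\big)(x-y)+O(|x-y|^3).
\]
Bounding the remainders by \eqref{eq:f1}, and writing $\psi_{ij}=x_i\partial_jk+\kappa^{-1}x_ix_jk$, we get
\[
\Sc_\sigma(q)=D(q)+\kappa\sigma^2B_k\Big(\frac{\Delta p}pq,q\Big)+\frac{\sigma^2}2\sum_{i,j}B_{\psi_{ij}}\big((\partial_ib_j)q,q\big)+O(\sigma^4\|\rho\|_2^2).
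\]

\paragraph{Step 3: absorption.}
The functions $\hat k-\hat\Gamma$ and $\hat\psi_{ij}=-\partial_i(\xi_j\hat k)-\kappa^{-1}\partial_i\partial_j\hat k$ are smooth and even, and they vanish at $0$. They are also $O(\hat k)$ at infinity. Indeed, $\psi_{ij}=0$ for the Gaussian kernel, and $\hat k=(1+|\xi|^2)^{-(d+1)/2}$ for the Laplacian. Therefore
\[
|\hat k-\hat\Gamma|+|\hat\psi_{ij}|\le C\lambda .
\]
By Cauchy--Schwarz and \eqref{eq:f2}, both $B_{k-\Gamma}(\chi q,q)$ and $B_{\psi_{ij}}(\chi q,q)$ are $O(D(q)+\sigma^2\|\rho\|_2^2)$. With \eqref{eq:f3} and then \eqref{eq:Dlow}, for small $\sigma$,
\begin{align*}
\Sc_\sigma(q)&\ge(1-C\sigma^2)D(q)+\kappa\sigma^2\int\frac{\Delta p}p\rho^2-C\sigma^4\|\rho\|_2^2\\
&\ge\kappa\sigma^2\int\Big(|\nabla\rho|^2+\frac{\Delta p}p\rho^2\Big)-C\sigma^4\|\rho\|_{H^1}^2 .
\end{align*}

\paragraph{Step 4: the spectral gap.}
Integration by parts shows that the last integral equals $\int p^2|\nabla(\rho/p)|^2$. Since $\int(\rho/p-1)p=0$, the Poincar\'e inequality bounds it below by $c\|\rho-p\|_{H^1}^2$. Using $\|\rho\|_{H^1}^2\le2\|\rho-p\|_{H^1}^2+C$, we find for small $\sigma$ that
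\[
\Sc_\sigma(q)\ge c\sigma^2\|\rho-p\|_{H^1}^2-C\sigma^4 .
\]
By \citet{peyre}, $W_2(\rho,p)\le2\|\rho-p\|_{\dot H^{-1}(p)}$, which is at most $C\|\rho-p\|_2$ because $p$ is bounded below. Together with $W_2(q,\rho)\le C\sigma$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:select} (Selection)}\label{app:select}

In both cases the laws converge weakly to $q_\infty$, so the drifts and the kernel densities converge uniformly. Along almost every trajectory the velocity has a limit. This limit is zero, because the trajectory converges. Hence $V_{q_\infty}=0$ holds $q_\infty$-almost everywhere.

\paragraph{(i) The flow.}
Let $X_t$ be the flow of $V_{q_t}$ on $\T^d$. It is bi-Lipschitz, so $q_t$ is absolutely continuous. By dominated convergence, $DV_{q_t}(x)$ is then continuous in $(t,x)$ for both kernels. Thus $X_t$ is a $C^1$ diffeomorphism, and $J_t=\det DX_t$ satisfies $\int J_t\,dx=1$.

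By Markov's inequality and the Borel--Cantelli lemma, almost every $x$ has $J_n(x)\le n^2$ for all large integers $n$. Liouville's formula gives
\[
\limsup_{n\to\infty}\frac1n\int_0^n(\nabla\cdot V_{q_t})(X_t(x))\,dt\le0\qquad\text{for $q_0$-almost every }x .
\]
Now
\[
\Sc_\sigma(q_t)=\int\Big[Z_{q_t}\nabla\cdot V_{q_t}+V_{q_t}\cdot\big(\nabla Z_{q_t}+Z_{q_t}\nabla\log p\big)\Big](X_t(x))\,dq_0(x).
\]
For fixed $\sigma$, all factors are uniformly bounded. Along almost every trajectory, $Z_{q_t}$ has a positive limit and $V_{q_t}$ tends to zero. Fatou's lemma gives $\limsup_n\frac1n\int_0^n\Sc_\sigma(q_t)\,dt\le0$. Theorem~\ref{thm:ineq} then yields $W_2(q_\infty,p)\le C\sigma$.

\paragraph{(ii) The iteration.}
Each map $S_n=\mathrm{Id}+\eta V_{q_n}$ is real analytic and has degree one on $\T^d$, so its critical set is Lebesgue null. Preimages of null sets are thus null, and every $q_n$ is absolutely continuous. Moreover $S_n\to S=\mathrm{Id}+\eta V_{q_\infty}$ in $C^1$, and $DS$ is symmetric.

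Suppose that $DS(x)$ has an eigenvalue greater than $1$. Let $\Pi$ project onto the eigenspaces with eigenvalues of modulus greater than $1$. For $y,y'$ in a small ball $B$ around $x$ and for large $n$, we have $S_n(y)-S_n(y')=A(y-y')$ with $A$ as close to $DS(x)$ as we wish. Such matrices preserve the cone $\{|\Pi w|\ge|w-\Pi w|\}$ and expand $|\Pi w|$ on it by a fixed factor greater than $1$.

Consider the Borel set of points whose orbits from time $n$ onward stay in $B$. No two distinct points of this set differ by a vector of the cone. It therefore meets each line parallel to an expanding eigenvector at most once. By Fubini's theorem it is Lebesgue null, and hence $q_n$-null.

Countably many such balls cover all such points $x$. Taking the union over these balls and over $n$ shows that almost no trajectory converges to such a point. Thus $DV_{q_\infty}\le0$ holds $q_\infty$-almost everywhere, and
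\[
\Sc_\sigma(q_\infty)=\int Z_{q_\infty}\nabla\cdot V_{q_\infty}\,dq_\infty\le0 .
\]
Theorem~\ref{thm:ineq} finishes the proof. \qed

\section{Detailed Proofs for Section~\ref{sec:practice}}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(i) As in Appendix~\ref{app:select}, the flow $X_t$ of $U_{q_t}$ consists of $C^1$ diffeomorphisms. Write $J_t$ for their Jacobian determinants. A change of variables gives
\[
\KL(q_t\|p)=\int\log\frac{q_0}{J_t\;(p\circ X_t)}\,dq_0 .
\]
By Liouville's formula, $\frac d{dt}\KL(q_t\|p)=-\Sc_\sigma(q_t)$. Hence $\int_0^T\Sc_\sigma(q_t)\,dt\le\KL(q_0\|p)$, and Theorem~\ref{thm:ineq} gives the bound.

(ii) Take $q$ from Theorem~\ref{thm:dense}. At its atoms, $U_q=0$ and $DU_q=Z_q\,DV_q$ is invertible. The proof in Appendix~\ref{app:trap} applies with $U$ in place of $V$ and with
\[
\Psi_\pi(x)=\int_{\R^d}k_\sigma(y-x)\,\big(M_p(y)+y-x\big)\cdot U_\pi(y)\,d\pi(y).
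\]
Let $q_0$ be the convolution of $q$ with a smooth probability density supported in $B(0,r/2)$.
\end{proof}

\end{document}
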